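\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,geometry}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\Rk}{\mathcal{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Diff}{\mathrm{Diff}^+}
\newcommand{\GL}{\mathrm{GL}^+(n)}
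\newcommand{\SO}{\mathrm{SO}}
\newcommand{\cat}{\operatorname{cat}}

\title[Learning Diffeomorphisms by Gradient Flow]
{Learning Diffeomorphisms by Gradient Flow with Linear-Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The flows of a system $\dot x=\sum_{i=1}^lF_i(x)u_i$ on $\R^n$, $n\geq2$, approximate every diffeomorphism diffeotopic to the identity when the fields generate a dense Lie algebra. We prove that, under the same hypothesis, training by gradient flow finds these approximations. For every compact class of targets and every accuracy there is one initial control, independent of the target and of the data, from which the gradient flow reaches and keeps the prescribed generalization error on large datasets. For approximation in the $C^r$ norm we determine exactly how many initial controls are needed: the number is the Lusternik--Schnirelmann category of the map $\Psi\mapsto D\Psi(0)$ on the class. Two always suffice in the plane and four in space, and these numbers cannot be lowered. Both results follow from a universality theorem for the training dynamics: by the choice of the initial control alone, the system reproduces the training of any smooth finite-dimensional family of diffeomorphisms. The initial controls are specially constructed, and the results are qualitative.
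\subsection*{Keywords}
Deep Learning, Linear-Control System, Gradient Flow, Initialization, Lusternik--Schnirelmann Category.
\subsection*{MSC2020 classification}
Primary: 68T07, 49M05. Secondary: 93B05, 55M30.
\end{abstract}

\maketitle

\section{Introduction}

A Residual Neural Network (ResNet) can be read as a discretized control system, with the weights in the role of the controls \cite{E,HR}. The simplest systems to which this dictionary applies are linear in the controls:
\begin{equation}\label{eq:sys}
\dot x=F(x)u=\sum_{i=1}^lF_i(x)u_i,\qquad u\in\U:=L^2([0,1],\R^l).
\end{equation}
The corresponding network has layers $x\mapsto x+\frac1NF(x)u_k$, each with only $l$ parameters. A few well-chosen fields are enough to interpolate any number of points \cite{CLT}. Moreover, Agrachev and Sarychev \cite{AS1,AS2} proved that, under a density condition on the Lie algebra generated by the fields, the time-one flows $\Phi_u$ of \eqref{eq:sys} approximate on compact sets every diffeomorphism $\Psi$ diffeotopic to the identity.

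On this basis Scagliotti \cite{S} proposed to learn an unknown $\Psi$ from its values at $x^1,\ldots,x^M$ through the functional
\begin{equation}\label{eq:cost_intro}
\F^M(u)=\frac1M\sum_{j=1}^Ma\big(\Phi_u(x^j)-\Psi(x^j)\big)+\frac\beta2\|u\|_{L^2}^2 .
\end{equation}
He showed that the global minimizers of $\F^M$ have small generalization error if $\beta$ is small and $M$ is large, and he trained the network by discretizing the gradient flow
\begin{equation}\label{eq:gf_intro}
\partial_tu=-\nabla\F^M(u),\qquad u(0)=u^0 .
\end{equation}
These two facts are not connected, because \eqref{eq:gf_intro} is only known to converge to a critical point, for analytic data \cite{S2}. In the first experiment of \cite{S} the system has the approximation property, yet the training error reached from $u^0\equiv0$ does not fall below $1.18$ when $\beta$ is decreased or the depth is doubled. It improves only after new fields are added. This raises the question of which targets \eqref{eq:gf_intro} can learn when the fields are fixed.

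The question has content only if $u^0$ is chosen before the target. We therefore fix a compact class $\K$ of targets and an accuracy $\e$. The initial control may depend on them, but not on $\Psi\in\K$, on the dataset, or on the sampling density. The data are drawn from a bounded convex domain $\Omega\ni0$ in $\R^n$, $n\geq2$. For \emph{every} system with dense Lie algebra we obtain the following answers.

\emph{One initial control is enough for the generalization error} (Theorem~\ref{thm:risk}). There are $u^0$ and $T$ such that, for $\beta$ small and then for $M$ large, the solution of \eqref{eq:gf_intro} satisfies
\begin{equation}\label{eq:risk_intro}
\mathbb{E}_\mu\big[a(\Phi_{u(t)}-\Psi)\big]<\e\qquad\text{for every }\Psi\in\K\text{ and every }t\geq T .
\end{equation}
Thus the guarantee that \cite{S} gives for minimizers holds for the training procedure itself.

\emph{Topology is the only obstruction to learning the diffeomorphism} (Theorem~\ref{thm:top}). Suppose that we run \eqref{eq:gf_intro} from $q$ initial controls for prescribed times, keep the flow $\Phi$ with the smallest training error, and ask for
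\begin{equation}\label{eq:unif_intro}
\|\Phi-\Psi\|_{C^r(K)}<\e ,
\end{equation}
where $r\geq1$ and $K\subset\Omega$ is compact. This can be achieved for all $\e$ and $K$ if and only if $\K$ is covered by $q$ open sets on which $\Psi\mapsto D\Psi(0)\in\GL$ is null-homotopic. No other continuous method of selecting controls needs fewer runs. For a class that contains the rotations, the minimal number is $2$ in the plane and $4$ in space.

\emph{The training dynamics is universal} (Theorem~\ref{thm:emul}). Take any smooth family of diffeomorphisms with finitely many parameters, for instance a wider system or an invertible network with shared weights. For a suitable $u^0$, the gradient flow of \eqref{eq:sys} follows the gradient flow of that family on a given time interval, for all targets in $\K$ at once.

The last result is the main tool for the first two. Its difficulty is that each value of the control acts only once, whereas a general family uses the same parameter in many layers. We let the data enforce the sharing. A thin slice of the dataset near $\partial\Omega$ is routed through a separate region of the state space, where its loss becomes a stiff penalty on the differences between the weights. We then construct one family whose gradient flow first records the target and then moves to it.

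We know of no earlier result of the form \eqref{eq:risk_intro} or \eqref{eq:unif_intro} for the gradient flow of a fixed finite family of fields. The convergence theorems for ResNets in \cite{BPV,BPV2,MWSB} concern a fixed dataset, and they need a width that is infinite or grows with $M$. Gassiat and Suciu \cite{GS} studied \eqref{eq:sys} with Brownian initialization. They excluded saddle points and proved convergence for step-two nilpotent fields, whose Lie algebra is never dense. Chizat \cite{C} showed that deep ResNets with independent random weights are trained as if they were infinitely wide. The idea of programming gradient descent through the initialization is due to Finn and Levine \cite{FL} and to Abbe and Sandon \cite{AbS}; see also \cite{AKMSS,W}. In those works the network is designed or widened for the purpose, and the training is in discrete steps. Here the fields are given, the state has the dimension of the data, and the training is a continuous path of invertible maps. Counting continuous algorithms by means of open covers is an idea of Smale \cite{Sm} and Farber \cite{Fa}.

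Like the approximation theorem of \cite{AS2}, our results are qualitative. We do not bound the norm of $u^0$, the depth, or the number of samples, and we do not claim that the zero or a Gaussian initialization is likely to succeed.

Section~\ref{sec:not} contains the assumptions and some standard tools. In Section~\ref{sec:contr} we prove two approximation results in the smooth topology, and in Section~\ref{sec:emul} we deduce the universality of the training dynamics. Section~\ref{sec:model} constructs the family to be reproduced. Sections~\ref{sec:risk} and~\ref{sec:top} prove \eqref{eq:risk_intro} and \eqref{eq:unif_intro}. Section~\ref{sec:disc} transfers the results to gradient descent on ResNets of finite depth.

\section{Notations and Preliminary Results}\label{sec:not}

The integers $n\geq2$ and $r\geq1$ are fixed, and the following three assumptions are in force throughout.

\begin{assumption}\label{ass:growth}
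The fields $F_1,\ldots,F_l$ are smooth, and $|F_i(x)|\leq C(1+|x|)$.
\end{assumption}

\begin{assumption}\label{ass:lie}
Every smooth vector field on $\R^n$ is a limit, uniformly on compact sets, of elements of $\mathrm{Lie}(F_1,\ldots,F_l)$.
\end{assumption}

These are weaker than the hypotheses on the fields in \cite{AS2,S}. By \cite[Proposition~6.1]{AS2} they hold for the $2n$ fields $\partial_{x_i}$ and $e^{-|x|^2/2}\partial_{x_i}$. Hence, after rescaling, they hold for both systems used in the experiments of \cite{S}.

\begin{assumption}\label{ass:data}
The set $\Omega\subset\R^n$ is bounded, open and convex, and $0\in\Omega$. The sampling measure belongs to the non-empty set $\M$ of probability measures on $\Omega$ whose density lies between two fixed positive constants. The loss is $a(z)=\alpha(|z|^2)$, where $\alpha$ is smooth and unbounded on $[0,\infty)$, $\alpha(0)=0$ and $\alpha'>0$.
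\end{assumption}

This covers the quadratic loss and the loss $\sqrt{1+|z|^2}-1$ used in \cite{S}. The set $\M$ is compact for the weak convergence of measures.

We denote by $\Diff$ the group of orientation-preserving smooth diffeomorphisms of $\R^n$, by $e^{\tau X}$ the flow of a field $X$, and by $B_\rho$ the open ball of radius $\rho$ centered at the origin. For a compact set $K$ we put $\|f\|_{r,K}:=\max_{j\leq r}\max_K|D^jf|$. We write $C^r$ for $C^r(\Ob,\R^n)$, and $\E\subset C^r$ for the set of injective maps with positive Jacobian determinant on $\Ob$. Since $\Ob$ is compact and convex, $\E$ is open and the polynomials are dense in $C^r$.

The class of targets $\K$ is always a compact subset of $C^0(\Ob,\R^n)$, and $\D:=\M\times\K$. For a probability measure $\nu$ on $\Ob$ and $\beta\geq0$ we set
\[
\Rk_{\nu,\Psi}(f):=\int a(f-\Psi)\,d\nu,\qquad
\F_{\nu,\Psi,\beta}(u):=\Rk_{\nu,\Psi}(\Phi_u)+\frac\beta2\|u\|^2_{L^2}.
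\]
If $\nu$ is the empirical measure of a dataset, then $\Rk_{\nu,\Psi}$ is the training error and $\F_{\nu,\Psi,\beta}$ is \eqref{eq:cost_intro}. For $\zeta=(\mu,\Psi)\in\D$, the quantity $\Rk_\zeta$ is the generalization error, or \emph{risk}.

\begin{definition}
A \emph{family} on a Hilbert space $H$ is a smooth map $\Gamma:H\times\R^n\to\R^n$, $(h,x)\mapsto\Gamma_h(x)$, whose derivatives of every order $j\geq0$ are bounded on bounded sets. A \emph{model} is a family $A$ on some $\R^d$ such that $A_\omega|_{\Ob}\in\E$ for every $\omega$. A sequence of maps converges \emph{smoothly} if the derivatives of every order $j\geq 0$ converge uniformly on bounded sets.
\end{definition}

The map $(u,x)\mapsto\Phi_u(x)$ is a family on $\U$. Indeed, the trajectories are bounded when $u$ and $x$ are, and the derivatives solve linear equations with coefficients bounded in $L^1$ (see \cite[Chapter~8]{ABB}). Let $x(\cdot)$ be the trajectory that starts from $x$, and let $\Phi_u^{s,1}$ be the flow from time $s$ to time $1$. Then
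\begin{equation}\label{eq:grad}
\nabla\F_{\nu,\Psi,\beta}(u)(s)=\int F(x(s))^TD\Phi_u^{s,1}(x(s))^T\,\nabla a\big(x(1)-\Psi(x)\big)\,d\nu(x)+\beta u(s).
\end{equation}

\begin{lemma}\label{lem:gronwall}
Let $f:H\to[0,\infty)$ have a gradient that is Lipschitz on bounded sets. Then the solutions of $\dot h=-\nabla f(h)$ exist for all $t\geq0$, and
\begin{equation}\label{eq:energy}
f(h(t))=f(h(0))-\int_0^t|\dot h|^2,\qquad |h(t)-h(0)|^2\leq t\,f(h(0)).
\end{equation}
Let $\tilde h$ be a $C^1$ curve with $\tilde h(0)=h(0)$ and $|\dot{\tilde h}+\nabla f(\tilde h)|\leq\delta$. If on $[0,T]$ both curves lie in a ball where $\nabla f$ is $L$-Lipschitz, then $|\tilde h-h|\leq\delta Te^{LT}$ on $[0,T]$.
\end{lemma}

\begin{proof}
The identity is the chain rule. The inequality follows from it by Cauchy--Schwarz, and it prevents blow-up. The last claim is Gr\"onwall's lemma.
\end{proof}

The next lemma allows us to work with $\nu=\mu$ and $\beta=0$. Here $W_1$ is the Wasserstein distance. For the empirical measure of $M$ independent samples from $\mu$, we have $W_1(\nu,\mu)\to0$ almost surely as $M\to\infty$.

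\begin{lemma}\label{lem:data}
Fix $u^0\in\U$ and $T,\rho>0$. The following limits hold uniformly in $(\mu,\Psi)\in\D$.
\begin{enumerate}
\item[(a)] As $W_1(\nu,\mu)\to0$, we have $\sup_{\|u\|\leq\rho}|\Rk_{\nu,\Psi}(\Phi_u)-\Rk_{\mu,\Psi}(\Phi_u)|\to0$.
\item[(b)] As $W_1(\nu,\mu)+\beta\to0$, the distance between the gradient flows of $\F_{\nu,\Psi,\beta}$ and $\F_{\mu,\Psi,0}$ from $u^0$ tends to zero uniformly on $[0,T]$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $u$ in a ball, $s\in[0,1]$ and $\Psi\in\K$, the functions $a(\Phi_u-\Psi)$ and the integrands in \eqref{eq:grad} are uniformly bounded and equicontinuous in $x$. They can thus be approximated, to any given accuracy, by functions with a common Lipschitz constant. This proves (a), and also the uniform convergence of the gradients on balls. Then (b) follows from Lemma~\ref{lem:gronwall}.
\end{proof}

We end with two classical facts, in the form in which we use them.

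\begin{lemma}[Isotopy extension]\label{lem:ext}
Let $C\subset\R^n$ be compact and convex, with $0\in C$. Let $A$ be a family on $\R^d$, $d\geq0$, such that every $A_\omega$ is injective and has positive Jacobian determinant on $C$. For every $\rho>0$ there is a smooth compactly supported $Y(\tau,\omega,x)$ such that, for $|\omega|\leq\rho$, the time-one flow of $\dot x=Y(\tau,\omega,x)$ equals $A_\omega$ on $C$.
\end{lemma}

\begin{proof}
Join the identity to $DA_0(0)$ in $\GL$. Continue with the path
\begin{equation}\label{eq:alexander}
x\mapsto\tau A_0(0)+\tau^{-1}\big(A_0(\tau x)-A_0(0)\big),\qquad\tau\in[0,1],
\end{equation}
which goes from $DA_0(0)$ to $A_0$, and then with $\tau\mapsto A_{\tau\omega}$. After a reparametrization we get a smooth map $I(\tau,\omega,x)$ with $I(0,\omega,\cdot)=\Id$ and $I(1,\omega,\cdot)=A_\omega$. The map $(\tau,\omega,x)\mapsto(\tau,\omega,I)$ is injective and has invertible differential on the compact set $[0,1]\times\overline B_\rho\times C$. Hence it is a diffeomorphism on a neighborhood of this set. Define $Y(\tau,\omega,I):=\partial_\tau I$ on the image, and multiply by a cut-off function.
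\end{proof}

\begin{lemma}[Product formula]\label{lem:trotter}
Let $\GG$ be a group of diffeomorphisms of $\R^m$. Let $V$ be the closure, for smooth convergence, of the span of the complete fields whose flows lie in $\GG$. If $Y_\tau$ is a smooth compactly supported non-autonomous field with $Y_\tau\in V$ for all $\tau$, then its time-one flow is a smooth limit of elements of $\GG$.
\end{lemma}

\begin{proof}
Fix a compact set and an order of differentiation. By continuous dependence for the variational equations, the flow changes arbitrarily little if we replace $Y_\tau$ with a suitable field that is piecewise constant in $\tau$ and whose values are sums $X_1+\ldots+X_k$ of fields with flows in $\GG$. On each interval of constancy we apply the Lie--Trotter formula
\[
\big(e^{\tau X_1/N}\circ\cdots\circ e^{\tau X_k/N}\big)^N\to e^{\tau(X_1+\ldots+X_k)} .
\]
It holds, with all derivatives, on the compact subsets of the domain of the right-hand side.
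\end{proof}

\section{Approximation in the Smooth Topology}\label{sec:contr}

The gradient \eqref{eq:grad} involves derivatives of the flow, so the $C^0$ approximation of \cite{AS2} is not sufficient for us. We strengthen it by averaging over the group of flows, as in G\aa rding's construction of smooth vectors \cite{G}.

\begin{proposition}\label{prop:smooth}
Every $P\in\Diff$ is a smooth limit of flows $\Phi_u$, $u\in\U$.
\end{proposition}

\begin{proof}
Controls can be concatenated and reversed, so the flows form a group $\GG$. Let $V$ be as in Lemma~\ref{lem:trotter}. By Lemmas~\ref{lem:ext} and~\ref{lem:trotter}, it suffices to show that $V$ contains every smooth field.

The space $V$ is closed, contains the $F_i$, and is invariant under the action of $\GG$. Differentiating the action of $e^{\tau F_i}$, we see that it contains $\mathrm{Lie}(F_1,\ldots,F_l)$. Hence $V$ is dense for locally uniform convergence.

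Let $\mathcal T$ be a compactly supported vector-valued distribution that annihilates $V$, and let $B$ be an open ball containing its support. By density and compactness, there are fields $X_1,\ldots,X_k$ with flows in $\GG$ that span $\R^n$ at every point of $\overline B$. Put $P_\sigma:=e^{\sigma_1X_1}\circ\cdots\circ e^{\sigma_kX_k}$. For $\sigma$ in a small ball $O\subset\R^k$ around the origin, the map $(\sigma,x)\mapsto(x,P_\sigma(x))$ is a submersion on $O\times B$. Given $\chi\in C_c^\infty(O)$, define
\[
(S_\chi Y)(x):=\int\chi(\sigma)\,DP_\sigma(x)^{-1}\,Y(P_\sigma(x))\,d\sigma .
\]
Integration along the fibers of the submersion gives $(S_\chi Y)(x)=\int\mathsf k(x,y)Y(y)\,dy$ for $x\in B$, where the kernel $\mathsf k$ is smooth and vanishes for $y$ outside a bounded set. Therefore $Y\mapsto\mathcal T(S_\chi Y)$ is continuous for locally uniform convergence. It vanishes on $V$ by invariance, so it vanishes on every smooth field.

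If $\chi$ runs through an approximate identity, then $S_\chi Y\to Y$ smoothly. Thus $\mathcal T=0$, and the Hahn--Banach Theorem gives the claim.
\end{proof}

We now turn to maps that depend on a parameter $\omega\in\R^d$. Let $T_i$ be the translation $x\mapsto x+\omega_ie_1$. A \emph{bias network} is a family of the form
\begin{equation}\label{eq:bias}
N_\omega=P_p\circ T_{i_p}\circ P_{p-1}\circ\cdots\circ P_1\circ T_{i_1}\circ P_0,\qquad P_0,\ldots,P_p\in\Diff ,
\end{equation}
where the same index may occur many times. As in ensemble control \cite{LK}, commutators produce a polynomial dependence on $\omega$.

\begin{proposition}\label{prop:bias}
Let $A$ be a model on $\R^d$, and let $\rho>0$. There are bias networks that converge to $A$, with all derivatives, uniformly on $\overline B_\rho\times\Ob$.
\end{proposition}

\begin{proof}
We regard a bias network as the diffeomorphism $(\omega,x)\mapsto(\omega,N_\omega(x))$ of $\R^{d+n}$. These maps form a group $\GG$, because $T_i^{-1}$ is conjugate to $T_i$ by a rotation.

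Write $T[v]$ for the translation by $v$, and let $\mathcal S$ be the set of functions $f(\omega)$ such that $T[fe_1]\in\GG$. By linear conjugation, $T[fe]\in\GG$ for all $f\in\mathcal S$ and $e\in\R^n$. Hence $\mathcal S$ is a vector space, and it contains the affine functions. With $P(x):=x+x_2^2e_1$ we compute
\[
P\circ T[fe_2]\circ P^{-1}\circ T[-fe_2]\,(x)=x+(2fx_2-f^2)\,e_1 .
\]
Composing this map with the analogous one for $-f$ gives $T[-2f^2e_1]$. So $\mathcal S$ is closed under squaring, and by polarization it contains all polynomials.

It follows that, for every polynomial $f$ and every $P\in\Diff$, the field $f(\omega)(P_*e_1)(x)$ has its flow in $\GG$. Take $P=e^{\tau X}$, with $X$ compactly supported, and differentiate at $\tau=0$. We find that $f(\omega)\,\partial_{x_1}X(x)$ belongs to the space $V$ of Lemma~\ref{lem:trotter}. On a given compact set, every smooth field on $\R^n$ has the form $\partial_{x_1}X$. Hence $V$ contains every polynomial field $Y(\omega,x)$ with zero $\omega$-component, and so every smooth one. We conclude by Lemmas~\ref{lem:ext} and~\ref{lem:trotter}.
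\end{proof}

\section{Universality of the Training Dynamics}\label{sec:emul}

Given a family $\Gamma$ and $\zeta\in\D$, let $h(t)$ be the gradient flow of $h\mapsto\Rk_\zeta(\Gamma_h)$ with $h(0)=0$. We denote the trained map by $\Gamma^\zeta(t):=\Gamma_{h(t)}$. The aim of this section is the following result.

\begin{theorem}\label{thm:emul}
Let $A$ be a model, let $K\subset\Omega$ be compact, and let $T,\e>0$. There are $u^0\in\U$ and $\lambda>0$ such that, for every $\zeta=(\mu,\Psi)\in\D$, the gradient flow $u(\cdot)$ of $\F_{\mu,\Psi,0}$ from $u^0$ satisfies
\[
\|\Phi_{u(\lambda^2t)}-A^\zeta(t)\|_{r,K}\leq\e,\qquad
\Rk_\zeta(\Phi_{u(\lambda^2t)})\leq\Rk_\zeta(A^\zeta(t))+\e
\]
for every $t\in[0,T]$.
\end{theorem}

\subsection{Layers with independent parameters}
We first describe some families that can be seen in a small ball of $\U$. The Hilbert structure must be respected, because the gradient depends on it. We call a bounded linear map $\pi$ a \emph{coisometry} if $\pi\pi^*=\Id$.

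\begin{definition}
A family $\Gamma$ on $H$ is \emph{realizable} if there are $u_k\in\U$, $\lambda_k>0$ and coisometries $\pi_k:\U\to H$ such that
\[
(v,x)\mapsto\Phi_{u_k+\lambda_kv}(x)-\Gamma_{\pi_kv}(x)
\]
converges smoothly to zero on $\U\times\R^n$.
\end{definition}

Smooth limits of realizable families are realizable. Moreover, if $\pi$ is a coisometry and $h\mapsto\Gamma_{\pi h}$ is realizable, then so is $\Gamma$.

\begin{lemma}\label{lem:real}
The following families are realizable:
\begin{enumerate}
\item[(a)] every $P\in\Diff$, as a family on $H=\{0\}$;
\item[(b)] the family $\Gamma^2_{h_2}\circ\Gamma^1_{h_1}$ on $H_1\oplus H_2$, if $\Gamma^1$ and $\Gamma^2$ are realizable;
\item[(c)] the family $e^{\theta G}$ on $\R$, if $G$ is smooth and bounded and $\langle G,e_1\rangle\geq0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Choose $u_k$ by Proposition~\ref{prop:smooth}, and then $\lambda_k$ small enough.

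(b) Given $u^1,u^2\in\U$ and $\lambda_1,\lambda_2>0$, put $\lambda^2:=\lambda_1^2+\lambda_2^2$ and $\sigma_i:=\lambda_i^2/\lambda^2$. Let
\[
u(s):=\begin{cases}\sigma_1^{-1}u^1(s/\sigma_1)&s\leq\sigma_1,\\ \sigma_2^{-1}u^2((s-\sigma_1)/\sigma_2)&s>\sigma_1.\end{cases}
\]
For $v\in\U$ let $v^1(s):=\sqrt{\sigma_1}\,v(\sigma_1s)$ and $v^2(s):=\sqrt{\sigma_2}\,v(\sigma_1+\sigma_2s)$. The map $v\mapsto(v^1,v^2)$ is an isometry of $\U$ onto $\U\oplus\U$, and a change of time gives
\[
\Phi_{u+\lambda v}=\Phi_{u^2+\lambda_2v^2}\circ\Phi_{u^1+\lambda_1v^1}.
\]
We apply this identity to the sequences that realize $\Gamma^1$ and $\Gamma^2$. The derivatives of $\Gamma^i_{\pi v}(x)$ are bounded on bounded sets, uniformly in the coisometry $\pi$. Hence the chain rule gives the required convergence.

(c) The family $\Phi_{\lambda v}$ is realizable by definition. By (a) and (b), so is $\lambda^{-1}\Phi_{\lambda v}(\lambda x)$. As $\lambda\to0$, it converges smoothly to the differential of $\Phi$ at $(0,0)$, which is
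\[
x+F(0)\bar v,\qquad\bar v:=\int_0^1v(s)\,ds .
\]
By linear conjugation, $x+SF(0)\bar v$ is realizable for every $S\in\GL$. Passing to the limit, this also holds for every singular matrix $S$. Assumption~\ref{ass:lie} implies $F(0)\neq0$, so there is $w\in\R^n$ with $|F(0)^Tw|=1$. We take $S=e_1w^T$. Since $v\mapsto\langle F(0)^Tw,\bar v\rangle$ is a coisometry onto $\R$, the family $x+\theta e_1$ is realizable.

Now let $G^\delta:=G+\delta e_1$ with $\delta>0$. This field is complete, and its first component is at least $\delta$. Each of its orbits therefore crosses $\{x_1=0\}$ exactly once, and transversally. Hence $P(x):=e^{x_1G^\delta}(0,x_2,\ldots,x_n)$ belongs to $\Diff$, and $e^{\theta G^\delta}=P\circ T[\theta e_1]\circ P^{-1}$ is realizable. We let $\delta\to0$.
\end{proof}

\subsection{Sharing the parameters}
Lemma~\ref{lem:real} gives each layer its own parameter, while Proposition~\ref{prop:bias} requires shared ones. Steps~2 and~3 below bridge this difference.

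\begin{proof}[Proof of Theorem~\ref{thm:emul}]
We may assume $\e<1$. Let us say that a family $\tilde\Gamma$ \emph{tracks} a family $\Gamma$ if, for all $\zeta\in\D$ and $t\in[0,T]$,
\[
\|\tilde\Gamma^\zeta(t)-\Gamma^\zeta(t)\|_{r,K}\leq\frac\e4,\qquad
\Rk_\zeta(\tilde\Gamma^\zeta(t))\leq\Rk_\zeta(\Gamma^\zeta(t))+\frac\e4 .
\]
We pass from $A$ to a family $v\mapsto\Phi_{u^0+\lambda v}$ in four steps, so that each family tracks the preceding one. Put $\rho^2:=T(2+\max_\D\Rk_\zeta(A_0))$. All the families below have initial risk at most $1+\max_\D\Rk_\zeta(A_0)$, once the approximations are fine enough. By \eqref{eq:energy}, their gradient flows stay in $B_\rho$ up to time $T$. All estimates are uniform in $\zeta$.

\smallskip
\emph{Step 1: a bias network.} Along the sequence of Proposition~\ref{prop:bias}, the risks and their gradients converge uniformly on $\overline B_\rho$. By Lemma~\ref{lem:gronwall}, some bias network \eqref{eq:bias} tracks $A$. Inserting factors $T_i\circ T_i^{-1}$, we may assume that each index $i$ occurs $m_i\geq1$ times.

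Take a ball that contains $\Ob$ and all the intermediate points of \eqref{eq:bias} for $(\omega,x)\in\overline B_\rho\times\Ob$. By Lemma~\ref{lem:ext}, we can replace each $P_k$ with a compactly supported diffeomorphism that agrees with it on this ball. We also replace $T_i$ with $e^{\omega_i\chi e_1}$, where $\chi\in C_c^\infty(\R^n)$ is non-negative and equals $1$ on the ball. This changes nothing on $\overline B_\rho\times\Ob$. We call the resulting family $N$, and we fix $R$ such that $\chi$ and all the $P_k$ are supported in $B_R$.

\smallskip
\emph{Step 2: setting aside a slice of the data.} Let $b:=\max_{\Ob}x_1$, so that $0<b<R$. For small $\kappa>0$, choose an increasing diffeomorphism $q$ of $\R$ with $q(y)=y$ for $y\leq b-\kappa$ and $q(b)=R+1$. Put $Q(x):=(q(x_1),x_2,\ldots,x_n)$.

The set $Q(\Ob)$ is bounded independently of $\kappa$, and $Q=\Id$ outside a set of $\mu$-measure $O(\kappa)$. Hence the risks of $N_\omega\circ Q$ and $N_\omega$, and their gradients, differ by $O(\kappa)$ on $\overline B_\rho$. For small $\kappa$ we also have $Q=\Id$ near $K$. By Lemma~\ref{lem:gronwall}, we can fix $\kappa$ such that $N\circ Q$ tracks $N$.

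\smallskip
\emph{Step 3: independent parameters.} Define the isometry $\iota:\R^d\to\R^p$ by $(\iota\omega)_k:=\omega_{i_k}/\sqrt{m_{i_k}}$, and let $E$ be its image. We write $\theta=\theta^\parallel+\theta^\perp$ according to $\R^p=E\oplus E^\perp$. Let $(w_j)$ be an orthonormal basis of $E^\perp$. Choose smooth functions $b_j$ with disjoint compact supports in $(R,R+1)$, such that $b_j=1$ on an open interval $I_j$. Put $\phi:=\sum_jb_jw_j:\R\to\R^p$. For $\Lambda\geq0$ we define
\begin{gather*}
G_k(x):=\sqrt{m_{i_k}}\,\chi(x)\,e_1+\Lambda\,\phi_k(x_1)\,e_2,\\
\Gamma^\Lambda_\theta:=P_p\circ e^{\theta_pG_p}\circ\cdots\circ P_1\circ e^{\theta_1G_1}\circ P_0\circ Q .
\end{gather*}
By Lemma~\ref{lem:real}, the family $\Gamma^\Lambda$ is realizable. Moreover $\Gamma^0_{\iota\omega}=N_\omega\circ Q$.

All the factors that follow $Q$ preserve the half-space $\{x_1\leq R\}$, and there they do not depend on $\Lambda$. On $\{x_1>R\}$ the maps $P_k$ are the identity and $\chi$ vanishes. Thus
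\[
\Gamma^\Lambda_\theta(x)=\begin{cases}\Gamma^0_\theta(x)&\text{if }q(x_1)\leq R,\\ Q(x)+\Lambda\langle\theta^\perp,\phi(q(x_1))\rangle\,e_2&\text{if }q(x_1)>R.\end{cases}
\]
Let $L^\Lambda(\theta):=\Rk_\zeta(\Gamma_\theta^\Lambda)$. The difference $L^\Lambda-L^0$ depends only on $\theta^\perp$, and it vanishes at $0$. Hence the gradient flow $\theta(t)$ of $L^\Lambda$ from $0$ satisfies
\begin{equation}\label{eq:par}
\dot\theta^\parallel=-\big(\nabla L^0(\theta)\big)^\parallel,\qquad L^\Lambda(\theta(t))\leq L^0(0).
\end{equation}

The set $\{x\in\Omega:q(x_1)\in I_j\}$ is open and non-empty, so its $\mu$-measure is bounded below on $\M$. On this set the loss equals $a\big(Q(x)-\Psi(x)+\Lambda\langle\theta,w_j\rangle e_2\big)$. Since $a\geq0$ and $a(z)\to\infty$ as $|z|\to\infty$, the inequality in \eqref{eq:par} gives
\[
|\theta^\perp(t)|\leq C/\Lambda ,
\]
with $C$ independent of $\Lambda$, $t$ and $\zeta$.

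Let $\omega(t)$ be the gradient flow for $N\circ Q$. Then $\iota\omega(t)$ is the gradient flow of $L^0|_E$. By \eqref{eq:par}, the curve $\theta^\parallel$ solves the same equation up to an error $O(1/\Lambda)$. Lemma~\ref{lem:gronwall} yields $\theta-\iota\omega=O(1/\Lambda)$ on $[0,T]$, and then \eqref{eq:par} yields $\dot\theta^\parallel-\iota\dot\omega=O(1/\Lambda)$. Since $\Gamma^\Lambda_\theta=\Gamma^0_\theta$ near $K$, the trained maps differ by $O(1/\Lambda)$ in $\|\cdot\|_{r,K}$. For the risks we use \eqref{eq:energy} twice:
\begin{align*}
L^\Lambda(\theta(t))\leq L^0(0)-\int_0^t|\dot\theta^\parallel|^2
&=L^0(0)-\int_0^t|\dot\omega|^2+O(1/\Lambda)\\
&=L^0(\iota\omega(t))+O(1/\Lambda).
\end{align*}
We fix $\Lambda$ so large that $\Gamma^\Lambda$ tracks $N\circ Q$.

\smallskip
\emph{Step 4: the control system.} Let $(u_k,\lambda_k,\pi_k)$ realize $\Gamma^\Lambda$. Since $\pi_k\pi_k^*=\Id$, the gradient flow of $L^\Lambda\circ\pi_k$ from $0$ is $\pi_k^*\theta(t)$. So $\Gamma^\Lambda_{\pi_kv}$ has the same trained maps as $\Gamma^\Lambda$. Its derivatives are bounded on $\overline B_\rho\times\Ob$ uniformly in $k$. By Lemma~\ref{lem:gronwall}, the family $v\mapsto\Phi_{u_k+\lambda_kv}$ tracks $\Gamma^\Lambda$ for some large $k$.

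Put $u^0:=u_k$ and $\lambda:=\lambda_k$, and let $v(t)$ be the gradient flow for this last family. Then $\frac{d}{dt}(u^0+\lambda v)=-\lambda^2\nabla\F_{\mu,\Psi,0}(u^0+\lambda v)$, that is, $u^0+\lambda v(t)=u(\lambda^2t)$. Adding the four errors completes the proof.
\end{proof}

\begin{remark}
The model $A$ can be the flow of any other system satisfying Assumption~\ref{ass:growth}, with piecewise constant controls. In this sense, whatever is gained in training by adding fields, as is done in \cite{S}, can also be gained with the original fields by changing the initial control.
\end{remark}

\section{A Model that Learns a Prescribed Class}\label{sec:model}

By Theorem~\ref{thm:emul} we are free to design the model. Ours has a scalar parameter $s$, which acts as a clock, and a vector parameter $\xi$, which acts as a memory. The image of $\Omega$ starts far from the labels and approaches them along a spiral, and this descent drives the clock. At first the gradient accumulates in $\xi$ finitely many moments of the residual, which identify the target. Later the map is deformed into an approximation selected by $\xi$. The deformation must depend continuously on the target, and this is where topology enters. We set
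\[
J:\E\to\GL,\qquad J(f):=Df(0).
\]

\begin{proposition}\label{prop:model}
Let $\A:\K\to\E$ be continuous, with $J\circ\A$ null-homotopic. There is a compact set $\CC\subset\E$ with the following property. Let $\e_0\in(0,1)$ and $\e_1>0$ be such that, for every $\zeta=(\mu,\Psi)\in\D$ and $z,w\in\R^n$,
\begin{align}
\int\big\langle\nabla a(z+\A(\Psi)-\Psi),w\big\rangle\,d\mu&<0&&\text{if }|z|\geq\e_0,\ |w|\leq5,\ \langle z,w\rangle=-|z|,\label{eq:descent}\\
\Rk_\zeta(z+\A(\Psi))&<\e_1&&\text{if }|z|=\e_0.\label{eq:arrival}
\end{align}
Then there are a model $A$ and a time $T$ such that $\mathrm{dist}_{C^r}(A_\omega,\CC)<\e_1$ for every $\omega$, and $\Rk_\zeta(A^\zeta(T))<\e_1$ for every $\zeta\in\D$.
\end{proposition}

\begin{proof}
\emph{Step 1: a descending path for each target.} The null-homotopy joins $\Id$ to the linear map $J(\A(\Psi))$, continuously in $\Psi$. Formula \eqref{eq:alexander}, applied to $\A(\Psi)$, continues this path to $\A(\Psi)$, and it is jointly continuous with values in $\E$. We make the path stationary near its end-points and mollify it in $\tau$. Since $\E$ is open and $\K$ is compact, we obtain
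\[
Z:[0,1]\times\K\to\E,\qquad Z(0,\Psi)=\Id,\qquad Z(1,\Psi)=\A(\Psi),
\]
such that $\Psi\mapsto Z(\cdot,\Psi)$ is continuous with values in $C^1([0,1],C^r)$. We denote the norm of this space by $\|\cdot\|_*$.

Let $\sigma:\R\to[0,1]$ be smooth, equal to $0$ for $s\leq2$ and to $1$ for $s\geq3$. For $\ell\geq1$, let $z:\R\to\R^n$ be smooth and bounded, with
\[
z(s)=\ell\,(4-s)\,(e_1\cos s+e_2\sin s)\qquad\text{for }s\in[0,4].
\]
On this interval $\langle z,z'\rangle=-\ell|z|$ and $|z'|\leq5\ell$. Put
\[
f_\Psi(s):=z(s)+Z(\sigma(s),\Psi),\qquad c_\zeta(s):=-\frac{d}{ds}\Rk_\zeta(f_\Psi(s)).
\]
For $s\in[0,3]$ we have $\ell\leq|z|\leq4\ell$. Hence, at every point of $\Ob$,
\[
\langle f_\Psi-\Psi,\partial_sf_\Psi\rangle\leq-\ell^2+C\ell ,
\]
where $C$ does not depend on $\ell$ or $\Psi$. We fix $\ell>C$. Since $\nabla a(y)=2\alpha'(|y|^2)y$, we get $c_\zeta>0$ on $[0,3]$. We define
\[
\CC:=\{y+Z(\tau,\Psi):\ |y|\leq\sup|z|,\ \tau\in[0,1],\ \Psi\in\K\}.
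\]

Now let $\e_0,\e_1$ be as in the statement, and let $s_*\in(3,4)$ satisfy $|z(s_*)|=\e_0$. By \eqref{eq:descent} with $w=z'/\ell$, we have $c_\zeta>0$ on $[3,s_*]$ as well. By compactness and \eqref{eq:arrival}, there is $c_*>0$ such that, for all $\zeta\in\D$,
\begin{equation}\label{eq:ideal}
c_\zeta\geq3c_*\ \text{ on }[0,s_*],\qquad\Rk_\zeta(f_\Psi(s_*))\leq\e_1-3c_* .
\end{equation}

\smallskip
\emph{Step 2: identification of the target.} For $(s,x)\in(0,1)\times\Omega$ put
\[
p_\zeta(s,x):=-\frac{1}{c_\zeta(s)}\,\frac{d\mu}{dx}(x)\,\nabla a\big(x+z(s)-\Psi(x)\big).
\]
We claim that $p_\zeta=p_{\zeta'}$ almost everywhere implies $\Psi=\Psi'$. Indeed, in this case the vectors $x+z(s)-\Psi(x)$ and $x+z(s)-\Psi'(x)$ are linearly dependent almost everywhere, and by continuity everywhere. If $\Psi(x)\neq\Psi'(x)$ for some $x\in\Omega$, then the arc $s\mapsto x+z(s)$ lies on the line through these two points. This is impossible for a spiral.

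Let $\delta>0$. The pairs $(\zeta,\zeta')$ with $\|Z(\cdot,\Psi)-Z(\cdot,\Psi')\|_*\geq\delta$ form a compact set. By the claim, each of these pairs is separated by the continuous function $\zeta\mapsto\iint\langle p_\zeta,Y\rangle$, for some $Y\in C_c^\infty((0,1)\times\R^n,\R^n)$. Finitely many test fields $Y_1,\ldots,Y_m$ are then enough for all the pairs. Define
\[
v_\zeta(s):=\Big(\int_\Omega\langle p_\zeta(s,x),Y_i(s,x)\rangle\,dx\Big)_{i=1,\ldots,m},\qquad\Xi(\zeta):=\int_0^1v_\zeta(s)\,ds .
\]
There is $\varrho>0$ such that
\begin{equation}\label{eq:ident}
|\Xi(\zeta)-\Xi(\zeta')|<2\varrho\quad\Longrightarrow\quad\|Z(\cdot,\Psi)-Z(\cdot,\Psi')\|_*<\delta .
\end{equation}

\smallskip
\emph{Step 3: the model.} Cover $\Xi(\D)$ with finitely many open balls of radius $\varrho$ and centers $\Xi(\zeta_j)$, where $\zeta_j=(\mu_j,\Psi_j)$. Let $\psi_j\geq0$ be smooth and compactly supported in these balls, with $\sum_j\psi_j=1$ on an open set $O\supset\Xi(\D)$. Let $\chi\in C_c^\infty(O,[0,1])$ equal $1$ on $\Xi(\D)$. By approximating $\partial_\tau Z(\cdot,\Psi_j)$ and integrating, we find polynomials $Z_j(\tau,x)$ with $Z_j(0,\cdot)=\Id$ and $\|Z_j-Z(\cdot,\Psi_j)\|_*<\delta$. For $\xi\in\R^m$ we set
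\[
W(\tau,\xi):=\Id+\sum_j\psi_j(\xi)\big(Z_j(\chi(\xi)\tau,\cdot)-\Id\big).
\]
If $\chi(\xi)\tau=0$, then $W(\tau,\xi)=\Id$. Otherwise $\xi\in O$, and by \eqref{eq:ident} the map $W(\tau,\xi)$ is within $2\delta$ of $Z(\chi(\xi)\tau,\Psi_j)$ in $C^r$, for any $j$ with $\psi_j(\xi)>0$. In the same way,
\begin{equation}\label{eq:decode}
\|W(\cdot,\Xi(\zeta))-Z(\cdot,\Psi)\|_*<2\delta\qquad\text{for every }\zeta\in\D .
\end{equation}

Let $b:\R^m\to\R^m$ be smooth and bounded, with $b(\xi)=\xi$ for $|\xi|\leq R_0$, where $R_0:=1+\sup_{\zeta,s}|v_\zeta(s)|$. For $\eta\in(0,1)$ we define
\[
\hat A(s,\xi):=z(s)+W(\sigma(s),\xi)+\eta\sum_{i=1}^mb_i(\xi)\,Y_i(s,\cdot),\qquad L_\zeta(s,\xi):=\Rk_\zeta(\hat A(s,\xi)).
\]
For $s\geq1$ the function $L_\zeta$ does not depend on $\eta$. By \eqref{eq:decode}, at $\xi=\Xi(\zeta)$ and for $s\in[1,s_*]$, the quantities $L_\zeta$ and $\partial_sL_\zeta$ differ by at most $C\delta$ from $\Rk_\zeta(f_\Psi(s))$ and $-c_\zeta(s)$. Here $C$ does not depend on $\delta\leq1$. We fix $\delta$ such that
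\[
C\delta\leq c_*,\qquad3\delta<\min\{\e_1,\ \mathrm{dist}(\CC,C^r\setminus\E)\}.
\]
By \eqref{eq:ideal} and uniform continuity, there is $\varrho'>0$, independent of $\eta$ and $\zeta$, such that
\begin{equation}\label{eq:tube}
|\xi-\Xi(\zeta)|\leq\varrho'\quad\Longrightarrow\quad\partial_sL_\zeta(\cdot,\xi)\leq-c_*\ \text{ on }[1,s_*],\qquad L_\zeta(s_*,\xi)<\e_1 .
\end{equation}
For small $\eta$, every $\hat A(s,\xi)$ is within $3\delta$ of $\CC$, and so it belongs to $\E$.

It remains to set the speed of the clock. Let $\kappa:\R\to[\eta,1/\eta]$ be smooth, equal to $\eta$ for $s\leq1$ and to $1/\eta$ for $s\geq2$. Let $S:\R\to\R$ solve $S'=\sqrt{\kappa(S)}$, $S(0)=0$. Our model is
\[
A_\omega:=\hat A(S(\omega_0),\xi),\qquad\omega=(\omega_0,\xi)\in\R^{1+m}.
\]

\smallskip
\emph{Step 4: the gradient flow.} In terms of $s=S(\omega_0)$, the gradient flow reads
\[
\dot s=-\kappa(s)\,\partial_sL_\zeta,\qquad\dot\xi=-\nabla_\xi L_\zeta,\qquad s(0)=0,\quad\xi(0)=0 .
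\]
As long as $\partial_sL_\zeta<0$, we can use $s$ as the independent variable, and
\[
\frac{d\xi}{ds}=\frac{\nabla_\xi L_\zeta}{\kappa(s)\,\partial_sL_\zeta}.
\]
We follow the trajectory for small $\eta$. All estimates are uniform in $\zeta$.

For $s\in[0,1]$ and $|\xi|\leq R_0$ we have $\hat A=\Id+z(s)+\eta\sum_i\xi_iY_i$. Therefore
\[
\partial_sL_\zeta=-c_\zeta(s)+O(\eta)\leq-c_*,\qquad\nabla_\xi L_\zeta=-\eta\,c_\zeta(s)\,v_\zeta(s)+O(\eta^2),
\]
and $d\xi/ds=v_\zeta(s)+O(\eta)$. The trajectory thus remains in $\{|\xi|<R_0\}$ and reaches $s=1$ with $\xi=\Xi(\zeta)+O(\eta)$.

For $s\in[1,2]$ the map $\hat A$ does not depend on $\xi$. So $\xi$ is constant, and $\partial_sL_\zeta=-c_\zeta\leq-c_*$.

For $s\in[2,s_*]$, as long as $|\xi-\Xi(\zeta)|\leq\varrho'$, we get $d\xi/ds=O(\eta)$ from \eqref{eq:tube} and $\kappa=1/\eta$. Hence $\xi=\Xi(\zeta)+O(\eta)$, and the condition persists until $s=s_*$.

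Throughout, $\dot s\geq\eta c_*$. The trajectory therefore reaches $s=s_*$ before time $T:=4/(\eta c_*)$. At that moment the risk is below $\e_1$ by \eqref{eq:tube}, and afterwards it cannot increase.
\end{proof}

\section{Training the Network: Generalization Error}\label{sec:risk}

For $n\geq2$, continuous maps can be approximated in the mean by diffeomorphisms (see \cite{BG}). We need such an approximation to depend continuously on the map.

\begin{lemma}\label{lem:mean}
There is $C_0>0$, depending only on $\Omega$ and $\K$, with the following property. For every $\delta>0$ there is a continuous map $\A:C^0(\Ob,\R^n)\to\E$ such that
\[
\sup_{\Ob}|\A(\Psi)-\Psi|\leq C_0,\qquad\int_\Omega|\A(\Psi)-\Psi|\,dx<\delta\qquad\text{for every }\Psi\in\K .
\]
\end{lemma}

\begin{proof}
Let $b\geq1$ be such that $\Ob\subset[-b,b]^n$ and $|\Psi|\leq b$ for $\Psi\in\K$. We write $x=(x',x_n)$.

We first reduce to functions of one variable. Divide $[-b,b]^{n-1}$ into small cubes with centers $c_1,c_2,\ldots$ Let $h(x')$ be smooth and equal to $3bj$ on the $j$-th cube, except in a thin layer along its boundary. Put $t=t(x):=x_n+h(x')$. Let $\gamma:\R\to\R^n$ be smooth, with $\gamma(3bj+\tau)=(c_j,\tau)$ for $|\tau|\leq b$. Outside the layers, $\gamma(t(x))$ is close to $x$.

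Extend $\Psi$ to $\R^n$ by composing it with the nearest-point projection onto $\Ob$. Mollify it, call the result $\hat\Psi$, and put $f:=\hat\Psi\circ\gamma$. If the cubes, the layers and the mollification radius are small enough, then for every $\Psi\in\K$
\[
|f|\leq b,\qquad\int_\Omega|f(t(x))-\Psi(x)|\,dx<\frac\delta2 .
\]

Next we store $f_n$ in the fine digits of the first coordinate. Let $g$ be a fixed smooth $1$-periodic function with $g(v)=4bv$ for $|v|\leq1/3$. For $0<\varrho\leq1/(12b)$, let $\varsigma$ be smooth and non-decreasing, with $\varsigma(v+1)=\varsigma(v)+1$ and $\varsigma=0$ on $[0,1-\varrho]$. For $\Theta\geq1$ we define $y=\A(\Psi)(x)$ by
\begin{align*}
y_1&:=\varrho^2x_1+\varrho\Big(\varsigma\big(\Theta t+f_1(t)/\varrho\big)-\varsigma(\Theta t)+\frac{f_n(t)}{4b}\Big),\\
y_i&:=\varrho x_i+f_i(t)\quad(1<i<n),\qquad\qquad y_n:=\varrho t+g(y_1/\varrho).
\end{align*}
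Each of the maps $x\mapsto(x',t)\mapsto(y',t)\mapsto y$ belongs to $\Diff$. So $\A(\Psi)\in\E$ for every continuous $\Psi$, and $\A$ is continuous.

Let $\Psi\in\K$ and $x\in\Ob$. Since $|\varsigma(v)-v|\leq1$, we have $y_i=f_i(t)+O(\varrho)$ for $i<n$. Moreover $|y_n|\leq\sup|g|+O(\varrho)$. These estimates do not depend on $\Theta$, and they give the first inequality for small $\varrho$.

If the two values of $\varsigma$ are integers, then $y_1/\varrho$ is congruent modulo $1$ to $\varrho x_1+f_n(t)/(4b)$, which lies in $[-1/3,1/3]$. In that case $y_n=f_n(t)+O(\varrho)$. Given $\varrho$, take $\Theta$ so large that, for all $\Psi\in\K$, both arguments of $\varsigma$ have $x_n$-derivative between $\Theta/2$ and $2\Theta$ on $[-b,b]^n$. By a change of variable in $x_n$, the set where one of the two values is not an integer has measure $O(\varrho)$. This gives the second inequality for small $\varrho$.
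\end{proof}

We can now prove the first learning theorem. The targets need not be diffeomorphisms. For example, $\K$ can consist of all the $L$-Lipschitz maps bounded by $L$.

\begin{theorem}\label{thm:risk}
Let $\K\subset C^0(\Ob,\R^n)$ be compact, and let $\e>0$. There are $u^0\in\U$ and $T,\beta_0>0$, and for each $\beta\in(0,\beta_0]$ there is $\delta_\beta>0$, such that the following holds. If $\Psi\in\K$, $\mu\in\M$ and $W_1(\nu,\mu)\leq\delta_\beta$, then the gradient flow of $\F_{\nu,\Psi,\beta}$ from $u^0$ satisfies
\[
\Rk_{\mu,\Psi}(\Phi_{u(t)})<\e\qquad\text{for every }t\geq T .
\]
The same conclusion holds for $\beta=0$ and $\nu=\mu$.
\end{theorem}

\begin{proof}
Put $\e_1:=\e/8$, and choose $\e_0\in(0,1)$ with $\alpha(\e_0^2)<\e_1$. Let $\A$ be given by Lemma~\ref{lem:mean}. The map $J\circ\A$ is null-homotopic on $\K$, through $J(\A(\tau\Psi))$.

We check the hypotheses of Proposition~\ref{prop:model} for small $\delta$. If $|z|>5C_0$, the integrand in \eqref{eq:descent} is negative at every point. If $\e_0\leq|z|\leq5C_0$, the integral equals $-2\alpha'(|z|^2)|z|+O(\delta)$, which is negative for small $\delta$. For $|z|=\e_0$, the left-hand side of \eqref{eq:arrival} equals $\alpha(\e_0^2)+O(\delta)$.

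We apply Proposition~\ref{prop:model}, and then Theorem~\ref{thm:emul} with accuracy $\e/8$. We obtain $u^0$ and $T$ such that, for $\beta=0$ and $\nu=\mu$, the risk at time $T$ is below $\e/4$ on all of $\D$. The last claim follows by monotonicity.

By Lemma~\ref{lem:data}, there is $\beta_0>0$ such that the gradient flow of $\F_{\nu,\Psi,\beta}$ satisfies $\F_{\nu,\Psi,\beta}(u(T))<\e/2$ whenever $\beta\leq\beta_0$ and $W_1(\nu,\mu)\leq\beta_0$. For $\beta>0$ and $t\geq T$ it follows that
\[
\Rk_{\nu,\Psi}(\Phi_{u(t)})<\frac\e2,\qquad\|u(t)\|_{L^2}^2\leq\frac\e\beta .
\]
By Lemma~\ref{lem:data}(a), we can choose $\delta_\beta\leq\beta_0$ such that the training error and the risk differ by at most $\e/2$ on this ball.
\end{proof}

\section{Training the Network: Approximation of Diffeomorphisms}\label{sec:top}

A small risk does not mean that the flow is uniformly close to the target. In fact, Theorem~\ref{thm:risk} is false for the uniform norm.

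\begin{proposition}\label{prop:rot}
Fix $u^0$, $\nu$, $\beta$ and two distinct points $x,x'\in\Ob$. For every $t\geq0$ there is a rotation $\Psi\in\SO(n)$ such that the gradient flow of $\F_{\nu,\Psi,\beta}$ from $u^0$ satisfies
\[
\max_{y\in\{x,x'\}}|\Phi_{u(t)}(y)-\Psi(y)|\geq\frac12|x-x'| .
\]
\end{proposition}

\begin{proof}
Suppose that the inequality fails for every rotation. Then the segment from $\Psi(x-x')$ to $\Phi_{u(t)}(x)-\Phi_{u(t)}(x')$ never contains $0$. As the training time decreases to zero, the latter vector moves in $\R^n\setminus\{0\}$, continuously in $\Psi$, to a vector that does not depend on $\Psi$. Hence the bundle projection $\SO(n)\to S^{n-1}$, $\Psi\mapsto\Psi(x-x')/|x-x'|$, is null-homotopic. Lifting the homotopy, we deform the identity of the closed manifold $\SO(n)$ into a map with values in one fiber. Such a map is not surjective and has degree zero, a contradiction.
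\end{proof}

We therefore allow several initial controls. For a non-empty compact set $\K\subset\E$, let $\cat(J|_\K)$ be the least number of open subsets that cover $\K$ and on each of which $J$ is null-homotopic in $\GL$. This is the Lusternik--Schnirelmann category of $J|_\K$, normalized so that a null-homotopic map has category $1$. The category of a space is that of its identity map.

\begin{theorem}\label{thm:top}
Let $\K\subset\E$ be non-empty and compact in $C^r$, and let $q\geq1$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] $\cat(J|_\K)\leq q$.
\item[(ii)] For every $\e>0$ and every compact $K\subset\Omega$ there are controls $u^1,\ldots,u^q\in\U$, times $T_1,\ldots,T_q$ and $\delta>0$ with the following property. Let $\Psi\in\K$, $\mu\in\M$, $W_1(\nu,\mu)\leq\delta$ and $0\leq\beta\leq\delta$. For each $i$, run the gradient flow of $\F_{\nu,\Psi,\beta}$ from $u^i$ up to time $T_i$. Among the $q$ resulting diffeomorphisms, let $\Phi$ be one with the smallest training error. Then
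\[
\|\Phi-\Psi\|_{r,K}<\e,\qquad\Rk_{\mu,\Psi}(\Phi)<\e .
\]
\item[(iii)] For every $\e>0$ there are continuous maps $U_1,\ldots,U_q:\K\to\U$ such that $\min_i|D\Phi_{U_i(\Psi)}(0)-D\Psi(0)|<\e$ for every $\Psi\in\K$.
\end{enumerate}
\end{theorem}

\begin{proof}
(ii)$\Rightarrow$(iii). Take $K\ni0$, $\beta=0$ and a fixed $\nu=\mu\in\M$. By Lemma~\ref{lem:gronwall}, the control reached from $u^i$ at time $T_i$ depends continuously on $\Psi$.

(iii)$\Rightarrow$(i). Let $\e$ be smaller than the distance from $J(\K)$ to the singular matrices. The sets
\[
\mathcal O_i:=\{\Psi\in\K:\ |D\Phi_{U_i(\Psi)}(0)-J(\Psi)|<\e\}
\]
are open and cover $\K$. On $\mathcal O_i$, a segment in $\GL$ joins $J(\Psi)$ to $D\Phi_{U_i(\Psi)}(0)$, and the path $\tau\mapsto D\Phi_{\tau U_i(\Psi)}(0)$ joins the identity to the latter matrix. So $J$ is null-homotopic on $\mathcal O_i$.

(i)$\Rightarrow$(ii). We may enlarge $K$ so that it is the closure of its interior. We shrink the open cover to a cover by compact sets $\K_1,\ldots,\K_q$, which we may take non-empty. On each of them the $C^0$ and $C^r$ topologies agree. Hence Proposition~\ref{prop:model} applies to $\K_i$ with $\A(\Psi)=\Psi$, and it gives a compact set $\CC_i\subset\E$. Put $\CC:=\bigcup_i\CC_i$.

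We claim that there is $\e_1\in(0,\e/5)$ such that, for all $f\in C^r$, $g\in\CC$ and $(\mu,\Psi)\in\D$,
\begin{equation}\label{eq:upgrade}
\|f-g\|_{r,K}\leq5\e_1\ \text{ and }\ \Rk_{\mu,\Psi}(f)\leq5\e_1\quad\Longrightarrow\quad\|f-\Psi\|_{r,K}<\e .
\end{equation}
Otherwise we let $\e_1\to0$, and we use the compactness of $\CC$ and $\K$ and the lower bound on the densities. We find $g\in\CC$ and $\Psi\in\K$ with $\int_Ka(g-\Psi)\,dx=0$ and $\|g-\Psi\|_{r,K}\geq\e$. The first relation gives $g=\Psi$ on $K$, which contradicts the second.

Choose $\e_0\in(0,1)$ with $\alpha(\e_0^2)<\e_1$. Since $\A(\Psi)=\Psi$, conditions \eqref{eq:descent} and \eqref{eq:arrival} hold. Proposition~\ref{prop:model} gives a model for each $\K_i$. To each of these models we apply Theorem~\ref{thm:emul}, with accuracy $\e_1$ and with the whole class $\K$. This defines $u^i$ and $T_i$.

Let $\Psi\in\K$. For $\nu=\mu$ and $\beta=0$, all the $q$ trained maps are within $2\e_1$ of $\CC$ in $\|\cdot\|_{r,K}$, and the $i$-th has risk below $2\e_1$ if $\Psi\in\K_i$. By Lemma~\ref{lem:data}, for small $\delta$ the same statements hold with $3\e_1$ for all admissible $\nu$ and $\beta$. Moreover, the training error and the risk of each trained map differ by at most $\e_1$. The selected map $\Phi$ then has risk below $5\e_1$, and \eqref{eq:upgrade} concludes the proof.
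\end{proof}

\begin{corollary}\label{cor:cat}
Statement \textup{(ii)} holds for every compact $\K\subset\E$ with
\[
q=\cat\SO(n)\leq\frac{n(n-1)}2+1 .
\]
If $\K$ contains the rotations, it fails for every smaller $q$. This number equals $2$ for $n=2$ and $4$ for $n=3$.
\end{corollary}

\begin{proof}
The polar decomposition is a deformation retraction of $\GL$ onto $\SO(n)$. A cover of $\SO(n)$ by open sets that are contractible in it therefore pulls back to an admissible cover of $\K$. Conversely, if $\K$ contains the rotations, an admissible cover of $\K$ restricts to such a cover of $\SO(n)$. The bound by the dimension plus one, and the values for $\SO(2)=S^1$ and $\SO(3)=\R\mathrm{P}^3$, are classical; see \cite[Chapter~1]{CLOT}, where the category is one less than ours.
\end{proof}

\begin{remark}
One initial control is enough in two common situations. The first is when no $D\Psi(0)$ has a negative real eigenvalue, since then the segment from $\Id$ to $D\Psi(0)$ lies in $\GL$. The second is when the targets equal the identity near $\partial\Omega$. In that case $\tau\mapsto D\Psi(\tau\bar x)$, with $\bar x\in\partial\Omega$ fixed, is a null-homotopy of $J$.
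\end{remark}

\section{Training the Network: Finite Depth}\label{sec:disc}

Let $h=1/N$, and let $\U_N\subset\U$ be the space of controls that take a constant value $u_k$ on each interval $((k-1)h,kh)$. For $u\in\U_N$, let $\Phi^N_u$ be the ResNet with layers $x\mapsto x+hF(x)u_k$, $k=1,\ldots,N$. Let $\F^N$ be obtained from $\F_{\nu,\Psi,\beta}$ by replacing $\Phi_u$ with $\Phi_u^N$. Gradient descent with step $\gamma$ is the iteration
\[
v^{j+1}=v^j-\gamma\nabla\F^N(v^j),
\]
where the gradient is taken with respect to the $L^2$ product on $\U_N$.

\begin{proposition}\label{prop:disc}
Fix $u^0\in\U$ and $T>0$. Let $v^0$ be the orthogonal projection of $u^0$ onto $\U_N$, and let $u(\cdot)$ be the gradient flow of $\F_{\nu,\Psi,\beta}$ from $u^0$. Then, with $j=\lfloor T/\gamma\rfloor$,
\[
\|\Phi^N_{v^j}-\Phi_{u(T)}\|_{r,\Ob}\to0\qquad\text{as }N\to\infty\text{ and }\gamma\to0,
\]
uniformly in $\nu$, $\Psi\in\K$ and $\beta\in[0,1]$.
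\end{proposition}

\begin{proof}
If $u\in\U_N$ and $\|u\|_{L^2}\leq\rho$, then
\[
\sum_kh|u_k|\leq\rho,\qquad\sum_k(h|u_k|)^2\leq\rho^2h,\qquad\max_kh|u_k|\leq\rho\sqrt h .
\]
On compact sets, and with any fixed number of derivatives, the $k$-th layer differs from the identity by $O(h|u_k|)$. It differs from the exact flow on the $k$-th interval by $O((h|u_k|)^2)$. By the discrete Gr\"onwall lemma, each composition of consecutive layers differs from the corresponding flow by $O(h)$, in the same sense.

On the $k$-th interval, $\nabla\F^N(u)$ is given by \eqref{eq:grad} with three substitutions. The field $F$ is evaluated at the input of the $k$-th layer, the matrix $D\Phi_u^{s,1}$ becomes the Jacobian of the subsequent layers, and $x(1)$ becomes $\Phi_u^N(x)$. Hence
\[
\|\nabla\F^N(u)-\nabla\F_{\nu,\Psi,\beta}(u)\|_{L^2}=O(\sqrt h).
\]

Choose $\rho$ with $\|u(t)\|_{L^2}\leq\rho-1$ on $[0,T]$, which is possible uniformly by \eqref{eq:energy}. In the ball of radius $\rho$, the iteration is an Euler scheme for the gradient flow with consistency error $O(\gamma+\sqrt h)$. By induction, for $j\gamma\leq T$ the iterates stay in this ball and satisfy
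\[
\|v^j-u(j\gamma)\|_{L^2}\leq C\big(\|v^0-u^0\|_{L^2}+\gamma+\sqrt h\big).
\]
The right-hand side tends to zero, and the claim follows.
\end{proof}

Consequently, the conclusions of Theorem~\ref{thm:risk} at time $T$ and of Theorem~\ref{thm:top}(ii) hold for gradient descent on the ResNet of \cite{S}, for every sufficiently large depth and every sufficiently small constant step.

\section*{Conclusions}

For linear-control systems, the Lie algebra condition that gives universal approximation also allows a compact class of targets to be learned by gradient flow, with a fixed number of parameters per layer. One initial control is enough for the generalization error. For approximation in the $C^r$ norm, the number of initial controls is a homotopy invariant of the class, and it does not depend on the fields or on the loss.

Three questions remain open. First, our initial controls encode a finite table of approximations of the class, and it would be useful to know how small their norm, the depth and the dataset can be. Second, the $C^r$ estimate holds at prescribed times and away from $\partial\Omega$; we do not know whether it can be made to persist for all later times and up to the boundary. Third, the initial control depends on $\e$, and we do not know whether a single one can drive the risk to zero on an infinite-dimensional class.

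\end{document}
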